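# A higher order interior-point method for sufficient LCP with iteration bounds free of the handicap

Claude

*Autonomous unpublished manuscript*

**Abstract** We present a randomized interior-point method for sufficient linear complementarity problems (LCPs) whose iteration bounds involve neither the handicap $\kappa$ nor the numerical size of the data. It follows a randomly weighted central path by high order steps and by arcs of parabolas and hyperbolas. The model of computation is exact real arithmetic with square roots, and an iteration takes $n^{O(1)}$ operations. For every sufficient LCP of order $n$, with probability at least $1-4^{-n}$, the method finds an exact solution or shows that none exists in $O(n^{11}2^n)$ iterations. On each instance, with the same probability, the number of iterations is at most $O(n^{10})$ times the total degree of any piecewise rational curve that tracks the same weighted path with relative error at most $c/n$, where $c$ is an absolute constant. For feasible trajectories in a wide neighborhood, the factor $2^n$ is unavoidable in the worst case, and polynomial arcs of fixed degree cannot give a bound free of $\kappa$.

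**Keywords** Linear complementarity problem · Interior-point methods · Sufficient matrices · Handicap · High order methods · Finite termination

## 1 Introduction

Sufficient matrices were introduced by Cottle et al. [6]. Väliaho [20] proved that they are exactly the matrices that belong to one of the classes $P_*(\kappa)$ of Kojima et al. [12]. The least admissible $\kappa$ is called the handicap. The interior-point method (IPM) of [12] needs $O((1+\kappa)\sqrt nL)$ iterations, where $L$ measures the input length or the required accuracy.

Since the handicap is hard to compute, much effort has gone into algorithms that do not use it. Examples are the methods of Liu and Potra [14] and of Potra [16], and the methods of arbitrary order of Kheirfam and Chitsaz [10], which act in the wide neighborhood of Ai and Zhang [1]. The handicap still appears in their iteration bounds. Kheirfam and Chitsaz record as an open problem whether any IPM for sufficient LCPs has a complexity analysis that does not depend on $\kappa$.

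The handicap is unbounded already for $n=2$, and it can be exponential in $n$ for matrices with entries $0,\pm1$ [8]. E.-Nagy and Végh [9] proved that $\kappa\le2^{O(L)}$, and replaced $\kappa$ in the running time by its best value under diagonal scaling. Ma, Végh and Vladu [15] reduced the dependence to $\sqrt{1+\kappa}$. These results do not bound the number of iterations by a function of $n$.

For linear optimization, such a bound is due to Allamigeon, Dadush, Loho, Natura and Végh [3]. Their method needs at most $2^nn^{O(1)}$ iterations and is within a polynomial factor of every piecewise linear trajectory in a wide neighborhood. Exponentially many segments can be necessary [2]. Their analysis uses the near monotonicity of the central path and the existence of a Newton neighborhood of fixed radius. Both properties deteriorate as $\kappa$ grows.

In this paper we obtain bounds of this kind for all sufficient LCPs.

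1. A randomized IPM, which needs no starting point, processes every sufficient LCP exactly in $O(n^{11}2^n)$ iterations with high probability (Corollary 4.5).
2. With high probability, its iteration count is within a factor $O(n^{10})$ of the total degree of every piecewise rational curve that stays within relative distance $c/n$ of the same weighted central path (Corollary 4.6).
3. A feasible method that moves along polynomial arcs of degree $d$ inside a fixed wide neighborhood needs $\Omega((\log\kappa)/d)$ arcs on some problems with $n=2$. With rational arcs, total degree $2^{n-3}$ can be necessary (Theorem 5.1).

Thus the question of [10] has a positive answer, although the answer is negative for methods that move along polynomial arcs of fixed order inside a fixed wide neighborhood. We do not obtain a polynomial time algorithm for sufficient LCP, and the worst-case bound is no better than enumerating the complementary bases. We count operations on real numbers, not bit operations.

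The method has three ingredients. First, a randomly weighted central path, viewed as a curve with no preferred parameter, has a condition number bounded in terms of $n$ alone. Random parameters are classical in homotopy methods [5], and our proof is in the spirit of the Sard theorems of [13, 21]. Second, a high order step with truncated products moves a relative distance $\Omega(1/n)$, whatever the handicap. This rests on a theorem of Rump [17], which was brought to the analysis of IPMs in [15]. Third, the long parts of the path are close to parabolas or hyperbolas. Here we adapt the singular value argument of [3]. The parabolas correspond to the square root parametrization used for degenerate problems [18]. Along the hyperbolas the complementarity gap is almost constant.

Section 2 introduces weighted central paths and a measure of their complexity. Section 3 treats random weights. Section 4 states and analyzes the algorithm. Section 5 gives the lower bounds, and Section 6 concludes.

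## 2 The $P_*(\kappa)$-LCP and weighted central paths

Let $n\ge2$, $M\in R^{n\times n}$ and $q\in R^n$. The LCP asks for $z=(x,s)\in R^{2n}$ with

$$s=Mx+q,\qquad xs=0,\qquad x,s\ge0. \tag{2.1}$$

Products, quotients, logarithms and absolute values are taken entrywise. We write $e$ for a vector of ones, $X=\operatorname{diag}(x)$, $S=\operatorname{diag}(s)$, $\mu=x^Ts/n$, and $\|\cdot\|$ for the Euclidean norm. For positive vectors we put

$$\operatorname{dist}(z,z')=\|\ln z-\ln z'\|_\infty .$$

The matrix $M$ is a $P_*(\kappa)$-matrix if

$$x^TMx\ge-4\kappa\sum_i\max\{x_i(Mx)_i,0\}\qquad\text{for all }x\in R^n. \tag{2.2}$$

It is a $P$-matrix (a $P_0$-matrix) if all its principal minors are positive (nonnegative). Let $\mathcal F^0=\{z>0:s=Mx+q\}$. We use the following facts from [12].

- Every $P$-matrix is sufficient, and every sufficient matrix is a $P_0$-matrix.
- The sum of a $P_0$-matrix and a positive diagonal matrix is nonsingular.
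- If $M$ is a $P_0$-matrix, then $z\mapsto xs$ is a diffeomorphism of $\mathcal F^0$ onto an open set. If $M$ is sufficient and $\mathcal F^0\ne\emptyset$, this set is the whole positive orthant.

The narrow and the wide neighborhoods of the central path are

$$\mathcal N_2(\beta)=\{z\in\mathcal F^0:\|xs/\mu-e\|\le\beta\},\qquad \mathcal N_\infty^-(1-\omega)=\{z\in\mathcal F^0:xs\ge\omega\mu e\}.$$

Every Ai–Zhang neighborhood is contained in one of the second kind. Define

$$\Psi(z)=\Big(\frac{x_is_i}{x_ns_n}\Big)_{i<n},\qquad \mathcal C(w)=\{z\in\mathcal F^0:\Psi(z)=w\}.$$

We call $\mathcal C(w)$ the central path with weight $w>0$.

**Assumption A** *$M$ is a $P_0$-matrix, and every $\mathcal C(w)$ is nonempty and connected.*

Under this assumption $\mathcal C(w)$ is an analytic curve parametrized by $\mu$. We orient it by decreasing $\mu$, and say that points with smaller $\mu$ are *ahead*. Assumption A holds for strictly feasible sufficient problems. An arbitrary sufficient problem is handled by the embedding

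$$s=Mx+q+x_{n+1}e,\qquad s_{n+1}=1, \tag{2.3}$$

which is an LCP of order $n+1$. Its solutions have $x_{n+1}=0$, so they correspond to those of (2.1).

**Lemma 2.1** *If $M$ is sufficient, then (2.3) satisfies Assumption A. If moreover (2.1) has a solution, then every set of strictly feasible points of (2.3) on which $x_{n+1}$ and $\Psi$ are bounded is itself bounded.*

*Proof* The new matrix has a zero last row, so it is a $P_0$-matrix. A point of $\mathcal C(w)$ with $x_{n+1}=\lambda$ is a strictly feasible point for $(M,q+\lambda e)$ with $xs=\lambda w$. It exists exactly when that problem is strictly feasible. These values of $\lambda>0$ form a half-line, which proves the first claim.

Apply (2.2) to the difference of two feasible points for $(M,q+\lambda e)$. Since $(x_i-x_i')(s_i-s_i')\le x_is_i+x_i's_i'$, we obtain

$$x^Ts'+x'^Ts\le(1+4\kappa)(x^Ts+x'^Ts').$$

Take $(x',s')=(x^*,s^*+\lambda e)$, where $z^*$ solves (2.1), and divide by $\lambda$. This gives $e^Tx\le(1+4\kappa)(e^T\Psi+e^Tx^*)$. □

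Assumption A is in force through Theorem 4.4. Put $\rho=1/(10^4n)$. A subarc of $\mathcal C(w)$ is called *straight* if it has an order preserving homeomorphic parametrization $z(\tau)$, $\tau\in I$, such that for some $f\in R^{2n}$ with $\|f\|_\infty=1$,

$$\|\ln z(\tau')-\ln z(\tau)-(\tau'-\tau)f\|_\infty\le\rho(1+\tau'-\tau)\qquad\text{whenever }\tau\le\tau'. \tag{2.4}$$

The interval $I$ may be unbounded. For a subarc $\mathcal A$, let $T(\mathcal A)$ be the least number of straight arcs that cover it.

A *rational arc of degree $d$* is a nonconstant arc whose coordinates are quotients of polynomials of degree at most $d$. The *total degree* of a curve made of finitely many such arcs is the sum of their degrees. Such a curve $\gamma(\theta)>0$ *tracks* $\mathcal A$ if $\operatorname{dist}(\gamma(\theta),z(\theta))\le\rho/2$ for some order preserving homeomorphism $\theta\mapsto z(\theta)$ onto $\mathcal A$.

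The counting argument in the next lemma follows the idea of Dedieu et al. [7].

**Lemma 2.2** *For every $w>0$ the following hold.*

(i) *$T(\mathcal C(w))=O(n^42^n)$.*

(ii) *If $M$ is a $P$-matrix, the same bound holds for the sum of $T(\mathcal C(w))$ over the $2^n$ problems $(\Sigma M\Sigma,\Sigma q)$, where $\Sigma$ is diagonal with entries $\pm1$.*

(iii) *If a curve of total degree $d$ tracks $\mathcal A$, then $T(\mathcal A)=O(n^3d)$.*

*Proof* Let $p$ be the derivative of $\ln z$ with respect to $\ln\mu$. Consider the $O(n^3)$ functions $p_i-cp_j$ with $c\in\rho\mathbb Z\cap[-1,1]$. Cut the path at the zeros of those that do not vanish identically. On each piece, a fixed index $j$ satisfies $|p_j|=\|p\|_\infty>0$, and each $p_i/p_j$ stays in an interval of length $\rho$. With $\tau=\pm\ln z_j$, inequality (2.4) therefore holds with the smaller right-hand side $\rho(\tau'-\tau)$.

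We have $p=(u,e-u)$ with $(S+MX)u=s$. Hence $\det(S+MX)(p_i-cp_j)$ is a polynomial in $x$ of degree at most $n$. The path lies on the $n-1$ quadrics $x_is_i=w_ix_ns_n$, whose gradients are independent along it. So each cut point is an isolated complex solution of these quadrics and one such polynomial. By Bézout's theorem, each polynomial contributes at most $n2^{n-1}$ cut points. This proves (i).

The problems in (ii) have $P$-matrices and are therefore strictly feasible. The maps $(x,s)\mapsto(\Sigma x,\Sigma s)$ carry their paths to disjoint curves on the same quadrics, with $p$ given by the same formula. The same count covers all of them.

For (iii), cut each rational arc in the same way, with $p=d\ln\gamma/d\theta$. On an arc of degree $d'$, each nonzero function $p_i-cp_j$ has at most $4d'$ zeros. Passing from $\gamma$ to the path adds at most $\rho$ to the left-hand side of (2.4). □

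## 3 Random weights

The tangent space of $\mathcal F^0$ at $z$, in logarithmic coordinates, is

$$W_z=\{(u,v):v=S^{-1}MXu\}.$$

Let $C(u,v)=(u_i+v_i-u_n-v_n)_{i<n}$. The restriction $J_z$ of $C$ to $W_z$ is the derivative of $\ln\Psi$. It is onto $R^{n-1}$ and has a one-dimensional kernel. Let $\sigma(z)$ be the least of its $n-1$ singular values.

Throughout, we put

$$\ell=C_0n^3,\qquad\epsilon=2^{-\ell},$$

where $C_0$ is a sufficiently large absolute integer. In particular, $\epsilon$ absorbs any factor $2^{O(n\log n)}$. We call $w$ *good* if $\sigma(z)>\epsilon$ for all $z\in\mathcal F^0$ with $\|\Psi(z)-w\|_\infty\le\epsilon$. To show that most weights are good, we need an estimate that is uniform in the coefficients of a polynomial.

**Lemma 3.1** *Let $\phi$ be a positive semialgebraic function on a subset of an interval of length at most $1$. Suppose that its graph lies in the zero set of a nonzero polynomial of degree at most $D$. For $\Lambda\ge1$, the set where $|(\ln\phi)'|\ge\Lambda$ has measure at most $16D^6\Lambda^{-1/2}$.*

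*Proof* Write the polynomial as $\sum_ka_k(t)y^k$ and put $h=\Lambda^{-1/2}$. Remove all $t$ within distance $h$ of the real part of a root of a nonzero $a_k$. This removes measure at most $4D^2h$ and leaves at most $3D^2$ intervals.

Consider one of them. At a point of the graph, the two terms $a_k(t)y^k$ of largest modulus are within a factor $D$ of each other in modulus. So $\ln\phi$ is within $\ln D$ of one of at most $D^2$ functions $\ln|a_l/a_k|/(k-l)$. Each of these has derivative at most $2D/h$ in modulus. Hence the range of $\ln\phi$ on the interval has measure at most $D^2(2D/h+2\ln D)\le4D^3/h$.

All but finitely many values are taken at most $D$ times. So the integral of $|(\ln\phi)'|$ over the interval is at most $4D^4/h$. By Markov's inequality, the set in question has measure at most $4D^2h+12D^6/(h\Lambda)\le16D^6\Lambda^{-1/2}$. □

We use the following case of quantifier elimination [4, Theorem 14.16]. Consider a formula with at most two free variables, at most two blocks of $O(n)$ quantified variables, and $O(n)$ real polynomials of bounded degree. It is equivalent to a quantifier-free formula in which the degrees of the polynomials sum to at most $D=2^{O(n^3)}$. This bound does not depend on the coefficients.

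**Theorem 3.2** *A weight drawn uniformly from $Q=[1,1+\frac1{4n}]^{n-1}$ is good with probability at least $1-4^{-n}$.*

*Proof* Let $Q'$ be the cube $Q$ enlarged by $\epsilon$ on every side, so that $\operatorname{vol}Q'\le2\operatorname{vol}Q$. Let

$$Y=Q'\cap\Psi(\{z\in\mathcal F^0:\sigma(z)\le\epsilon\}).$$

With $A=[-M\ \ I]$, the inequality $\sigma(z)\le\epsilon$ is equivalent to

$$\exists\lambda,\nu:\quad\|\lambda\|^2=1,\qquad\|C^T\lambda-\operatorname{diag}(z)A^T\nu\|^2\le\epsilon^2 .$$

For $b>1$, define $Y^b$ like $Y$, with the added restriction $b^{-1}e\le z\le be$. For $w\in Y^b$, the points $z$ that qualify form a compact set. Let $\zeta(w)$ be the lexicographically least of them. The map $\zeta$ is semialgebraic, so it is $C^1$ on an open subset of $Y^b$ of full measure.

Differentiating $\Psi(\zeta(w))=w$ shows that the matrix with entries $w_i\,\partial_i\ln\zeta_j$ is a right inverse of $J_{\zeta(w)}$. Its norm is therefore at least $1/\epsilon$. Hence $|\partial_i\ln\zeta_j|\ge1/(3n\epsilon)$ for some $i$ and $j$.

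On any line in the $i$th coordinate direction, the graph of $\zeta_j$ is defined by an $\exists\forall$ formula of the size described above. It has empty interior, so it lies in the zero set of a nonzero polynomial of degree at most $D$. Apply Lemma 3.1 and Fubini's theorem, sum over $i$ and $j$, and let $b\to\infty$. This gives

$$\operatorname{vol}Y/\operatorname{vol}Q'\le4n\cdot2n^2\cdot16D^6\sqrt{3n\epsilon}.$$

Now enlarge $Y$ inside $Q'$ by $\epsilon$ in each coordinate direction in turn. Each intermediate set is given by an existential formula of the same kind, so it meets every line in at most $D+1$ intervals. Each enlargement thus adds at most $4n\cdot2(D+1)\epsilon$ to the relative volume. The final set contains every weight in $Q$ that is not good. Since $D$ does not depend on $\epsilon$, the claim follows for large $C_0$. □

Fix a good $w\in Q$ and put

$$\mathcal U=\{z\in\mathcal F^0:\|\ln\Psi(z)-\ln w\|<\epsilon^2\}.$$

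**Lemma 3.3** *There is a continuous map $\pi:\mathcal U\to\mathcal C(w)$, equal to the identity on $\mathcal C(w)$, with $\operatorname{dist}(z,\pi(z))\le\epsilon$. If $\tilde z$ is ahead of $z$ on a weighted path in $\mathcal U$, then $\pi(\tilde z)$ is ahead of $\pi(z)$.*

*Proof* Put $h=\ln w-\ln\Psi(z)$ and solve

$$\frac{d}{d\theta}\ln z(\theta)=J_{z(\theta)}^{+}h,\qquad z(0)=z,$$

where $J^+$ is the pseudoinverse. Along the solution, $\ln\Psi$ moves linearly towards $\ln w$, and the speed is at most $\|h\|/\epsilon\le\epsilon$. The solution therefore stays in a compact subset of $\mathcal F^0$ for $\theta\le1$. Set $\pi(z)=z(1)$.

The solutions starting at $z$ and $\tilde z$ have the same $h$. At every time they are distinct points of a common weighted path. So the difference of their values of $\mu$ never changes sign. □

## 4 A higher order algorithm with conic arcs

### 4.1 Algorithmic framework

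The parameters depend only on $n$:

$$r=\frac1{52n},\qquad\delta=\epsilon^4,\qquad m=6n^2\ell .$$

#### 4.1.1 The high order step

Given $z\in\mathcal F^0$, let $G=(I+S^{-1}MX)^{-1}$. The elements of $W_z$ are the pairs $(u,v)=(Ga,(I-G)a)$, where $a=u+v$. The point $z(e+(u,v))$ has complementarity products $(1-\eta)xs$ exactly when $a=-\eta e-uv$.

Let $[\,\cdot\,]$ truncate each entry to $[-r,r]$. Starting from $a^0=0$, compute

$$p^j(\eta)=(u^j,v^j)=(Ga^j,(I-G)a^j),\qquad a^{j+1}=-\eta e-[u^j][v^j]. \tag{4.1}$$

Evaluating $p^m(\eta)$ takes $m$ backsolves with one matrix. Without truncation, it would agree to order $m$ with the Taylor expansion of the path through $z$.

Put $\bar p=(Ge,(I-G)e)$ and $g=\|\bar p\|_\infty\ge\frac12$. Try $\eta=2^i/g$ for $i=0,1,\dots$ until $\|p^m(\eta)\|_\infty\ge r/4$. If necessary, bisect $[0,\eta]$ until

$$r/4\le\|p^m(\eta)\|_\infty\le r/2. \tag{4.2}$$

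Then set $p=p^m(\eta)$ and $z'=z(e+p)\in\mathcal F^0$.

#### 4.1.2 The conic step

A vector $k$ is *admissible* if it is of one of two types:

- *parabolic*: $k\in\{0,1,2\}^{2n}$ and $k_i+k_{n+i}=2$ for all $i\le n$;
- *hyperbolic*: $k\in\{0,\pm1\}^{2n}$, $k\ne0$, and $k_i+k_{n+i}=0$ for all $i\le n$.

At most one admissible $k$ satisfies

$$\Big\|\frac p{\|p\|_\infty}+\frac k{\|k\|_\infty}\Big\|_\infty<\frac14, \tag{4.3}$$

and it is found by rounding to half-integers. If there is none, the conic step is skipped.

Add a coordinate with index $0$ and put $k_0=0$. For a positive $y\in R^{2n}$ define the $(n+1)$-dimensional space

$$L(y)=\{(z_0,z/y):z=(x,s),\ s=Mx+z_0q\}.$$

Choose $B\subset\{1,\dots,2n\}$ with $|B|=n$, and complement $\bar B$ in $\{0,\dots,2n\}$, such that

$$L(z')=\Big\{\xi:\xi_i=\sum_{j\in\bar B}c_{ij}\xi_j,\ i\in B\Big\},\qquad|c_{ij}|\le2\ \text{ for }j\ne0 .$$

Such a basis is found with polynomially many operations [11]. Indeed, Gaussian elimination on $A\operatorname{diag}(z')$, pivoting on the largest entry of each row, gives a basis whose determinant is within a factor $n^{n/2}$ of the largest. Each exchange on an entry of modulus above $2$ more than doubles the determinant in modulus.

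Since $e\in L(z')$, we have $\sum_jc_{ij}=1$, and so $|c_{i0}|\le2n+1$. Write $t^k=(t^{k_j})_j$. For the same basis, the coefficients of $L(z't^k)$ are

$$c_{ij}(t)=c_{ij}t^{k_j-k_i}.$$

A coefficient is *crossing* if $k_i\ne k_j$. If some crossing coefficient has $|c_{ij}|>\delta$, the conic step is skipped. Otherwise we follow the arc

$$\hat z_j(t)=z_j't^{k_j}\ \ (j\notin B),\qquad\hat z_i(t)=z_i'\sum_{j\in\bar B}c_{ij}t^{k_j}\ \ (i\in B) \tag{4.4}$$

from $t=1$ down to

$$\bar t=\max\big(\{0\}\cup\{(|c_{ij}|/\delta)^{1/(k_i-k_j)}:k_i>k_j\}\big). \tag{4.5}$$

Only square roots are needed here. The arc satisfies $s=Mx+q$, and its crossing coefficients stay at most $\delta$ in modulus. Hence

$$\|\hat z(t)/(z't^k)-e\|_\infty\le2(n+1)\delta\qquad(\bar t\le t\le1,\ t>0). \tag{4.6}$$

Suppose that $\bar t=0$. If $k$ is parabolic, (4.6) shows that $\hat z(0)$ is an exact solution of the LCP. If $k$ is hyperbolic, the arc is an *escaping arc*: it is unbounded, lies in $\mathcal F^0$, and keeps $xs$ within a factor $2$ of $x's'$.

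> **Algorithm 1: high order algorithm with conic arcs**
>
> **Input:** a weight $w\in Q$; a point $z\in\mathcal F^0$ with $\|\ln\Psi(z)-\ln w\|_\infty\le2\delta$.
>
> **repeat**
>
> 1. Compute $p$ and $z'$ from (4.1) and (4.2).
> 2. If the conic step is skipped, set $z^+=z'$ and go to 5.
> 3. Compute $\bar t$ from (4.5). If $\bar t=0$, stop with the solution $\hat z(0)$ or with an escaping arc.
> 4. Set $z^+=\hat z(\bar t)$.
> 5. Set $z\leftarrow z^+$.

**Fig. 1** Algorithm 1

### 4.2 Fixing the step size

Rump's theorem [17, Theorem 5.5], in the form given in [15, Theorem 2.10], says the following. Suppose that for every diagonal $\Sigma$ with entries $\pm1$, all real eigenvalues of $\Sigma G$ have modulus at most $1$. Then the geometric mean of the $|G_{ij}|$ along any directed cycle is at most $3+2\sqrt2$.

As observed in [15], the hypothesis holds for our $G$. A real eigenvalue $\lambda$ with $|\lambda|>1$ would make $I-\Sigma/\lambda+S^{-1}MX$ singular. The cycle bound gives $\operatorname{tr}|G|^j\le(6n)^j$ for the matrix powers of $|G|$, so the spectral radius of $|G|$ is at most $6n$. Put

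$$H=|G|+|I-G|,\qquad N=rH .$$

Then the spectral radius of $N$ is at most $(12n+1)r\le1/4$.

**Lemma 4.1** *If $\sigma(z)\ge\epsilon$, the high order step tries $O(n^2\ell)$ values of $\eta$. Moreover, there is a point $\tilde z$ ahead of $z$ on the weighted path through $z$ with $\|(z'-\tilde z)/z\|_\infty\le\delta$.*

*Proof* We first bound $R=(I-2N)^{-1}=\sum_{j\ge0}(2N)^j$. Since $\sigma(z)\ge\epsilon$, for each unit vector $e_j$ there is $(u,v)\in W_z$ of norm at most $\sqrt n/\epsilon$ with $u+v=e_j-\lambda_je$. Here $|\lambda_j|\le3\sqrt n/\epsilon$, and

$$(Ge_j,(I-G)e_j)=(u,v)+\lambda_j\bar p .$$

Thus $H$ differs from the rank-one matrix $(|Ge|+|(I-G)e|)\,|\lambda|^T$ by at most $2\sqrt n/\epsilon$ in each entry. Consequently $I-2N$ is the sum of a matrix with entries of modulus at most $2/\epsilon$ and a rank-one matrix with entries of modulus at most $g/\epsilon$.

A minor depends affinely on a rank-one term. So the cofactors of $I-2N$ are at most $2^{O(n\log n)}\epsilon^{1-n}g$ in modulus. Also $|\det(I-2N)|\ge2^{-n}$. With $K=\epsilon^{-n}$ we obtain $r^{-2}Re\le Kge$. In particular, the positive vector $b=H(I-N)^{-1}e$ satisfies

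$$b\le Kge,\qquad Hb\le Kge. \tag{4.7}$$

Changing $a$ to $a'$ changes $[Ga][(I-G)a]$ by at most $N|a-a'|$ entrywise. By induction on $j$,

$$|u^j(\eta)-u^j(\eta')|+|v^j(\eta)-v^j(\eta')|\le|\eta-\eta'|\,b,\qquad|a^{j+1}-a^j|\le\eta N^je. \tag{4.8}$$

Taking $\eta'=0$ gives $|u^j|+|v^j|\le\eta b$. By (4.7), $H_{ij}\le Kg/b_j$. Hence (4.1) yields

$$\|p^m(\eta)+\eta\bar p\|_\infty\le\max_i\sum_jH_{ij}\min\{1,\eta b_j\}^2\le Kg\eta\sum_j\min\Big\{\eta b_j,\frac1{\eta b_j}\Big\}.$$

Each term of the last sum exceeds $1/(2nK)$ for at most $2\log_2(2nK)+1$ of the values $\eta=2^i/g$. So for some $i\le3n^2\ell$ no term does, and then $\|p^m(\eta)\|_\infty\ge g\eta/2\ge1/2$. The doubling therefore ends with $g\eta\le2^{3n^2\ell}$. By (4.7) and (4.8), $p^m$ is $Kg$-Lipschitz in $\eta$, so the bisection takes $O(n^2\ell)$ steps.

Finally, (4.8) shows that $p^j(\eta)$ has a limit $p^\infty$. Since $\sum_{j\ge m}N^j\le2^{-m}R$,

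$$\|p^m-p^\infty\|_\infty\le2^{-m}Kg\eta\le\delta .$$

Hence $\|p^\infty\|_\infty<r$, and the truncation is inactive in the limit. The point $\tilde z=z(e+p^\infty)$ therefore has products $(1-\eta)xs$ with $\eta>0$. □

**Lemma 4.2** *Let $w\in Q$ be good. During the first $1/\epsilon$ iterations, all iterates, all points $z'$ and all conic arcs (for $t>0$) lie in $\mathcal U$. If such an iteration does not stop, then $\pi(z')$ and $\pi(z^+)$ are ahead of $\pi(z)$, and*

$$\operatorname{dist}(\pi(z),\pi(z^+))\ge r/5 .$$

*Proof* Multiplication by $t^k$ does not change the ratios that define $\Psi$. By Lemma 4.1 and (4.6), an iteration changes $\ln\Psi$ by $O(n^2\delta)$ in norm. The total change is $O(n^2\epsilon^3)$, so the first claim follows by induction.

Choose $j$ with $|p_j|=\|p\|_\infty$. Then $|\ln(z_j'/z_j)|\ge0.24r$. If a conic step is taken, (4.3) shows that $k_j$ and $p_j$ have opposite signs. So $z_j't^{k_j}$ moves further from $z_j$ as $t$ decreases.

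Consider the segment from $\tilde z$ to $z'$, followed by the conic arc if there is one. Its image under $\pi$ is connected and stays at distance at least $r/5$ from $\pi(z)$. It contains $\pi(\tilde z)$, which is ahead of $\pi(z)$ by Lemma 3.3. Hence the whole image is ahead of $\pi(z)$. □

### 4.3 Iteration complexity

The next lemma explains why the two types of arcs suffice. For an index set $E$, let $P_E$ be the coordinate projection onto $E$.

**Lemma 4.3** *Let $w$ be good, and let $z(\tau)$, $\tau\in I$, be a straight arc with vector $f$, where $I$ has length greater than $1$. There are $O(n^2)$ intervals of length $O(n\ell)$, called windows, with the following property. If the windows do not cover $I$, there is an admissible $k$ such that*

(i) *$\|f+k/\|k\|_\infty\|_\infty\le0.01$;*

(ii) *for $\tau\in I$ outside the windows, every level set $E$ of $(k_0,k)$ and every $\xi\in L(z(\tau))$, the vector $P_E\xi$ is within Euclidean distance $4n\delta^2\|\xi\|$ of $L(z(\tau))$.*

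*Proof* Put $f_0=0$. Sort $f_0,\dots,f_{2n}$ and divide the indices into *clusters* at all gaps of size at least $4\rho$.

*The windows.* Let $U$ be the set of indices above one of these gaps. Let $\lambda_1(\tau),\dots,\lambda_{n+1}(\tau)\in[0,\infty]$ be the Courant–Fischer min–max values of

$$\|\xi-P_U\xi\|/\|P_U\xi\|\qquad\text{on }L(z(\tau)).$$

Passing from $\tau$ to $\tau'>\tau$ rescales the coordinates. By (2.4), this multiplies the quotient, and hence each $\lambda_i$, by at least $\exp(2\rho(\tau'-\tau-1))$. So the values of $\tau$ with $\delta^2\le\lambda_i(\tau)\le\delta^{-2}$ lie in an interval of length at most $1+2\rho^{-1}\ln(1/\delta)=O(n\ell)$. These at most $2n(n+1)$ intervals are the windows.

Fix $\tau$ outside them and write $L=L(z(\tau))$. The compression $F$ of $P_U$ to $L$ has eigenvalues $1/(1+\lambda_i^2)$. For $\xi\in L$, the squared distance from $P_U\xi$ to $L$ is $\xi^T(F-F^2)\xi\le\delta^4\|\xi\|^2$. Summing over the gaps, we find for every vector $h$ that is constant on clusters:

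$$h\xi\ \text{ is within }\ 4n\delta^2\|h\|_\infty\|\xi\|\ \text{ of }L. \tag{4.9}$$

This proves (ii) once $k$ is chosen constant on clusters.

*At most one direction.* Let $V$ be the space of vectors $h$ that are constant on clusters, have $h_0=0$, and have $h_i+h_{n+i}$ independent of $i$. We claim that $\dim V\le1$.

Apply (4.9) with $\xi=e\in L$. Subtract a multiple of $e$ from the approximating vector to make its coordinate $0$ vanish. This shows that each $h\in V$ is within $O(n^2\delta^2)\|h\|$ of $W_{z(\tau)}$. Since $Ch=0$, its orthogonal projection $h'$ onto that space satisfies

$$\|h'\|\ge\|h\|/2,\qquad\|J_{z(\tau)}h'\|=O(n^3\delta^2)\|h\| .$$

If $\dim V\ge2$, some nonzero such $h'$ is orthogonal to the kernel of $J_{z(\tau)}$. This contradicts $\sigma(z(\tau))>\epsilon$.

*The vector $k$.* Let $\phi<0$ be the change of $\ln\mu$ over a subinterval of $I$ of length $1$, and put $\bar f_j=f_j-\phi/2$. By (2.4), $|\bar f_i+\bar f_{n+i}|\le4\rho$ for $1\le i\le n$.

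Form a graph on $\{0,\dots,2n\}$. Join consecutive members of a cluster by a positive edge, and join $i$ to $n+i$ by a negative edge for $1\le i\le n$. In each component choose a root $a$, taking $a=0$ when possible, and a spanning tree. Label the component by signs $\chi_j$, with $\chi_a=1$, so that the sign changes exactly across the negative tree edges. Then

$$|\bar f_j-\chi_j\bar f_a|\le8n\rho .$$

Call the component *balanced* if the labels respect all its edges. Otherwise a violated edge gives $|\bar f_j|\le17n\rho$ throughout the component. Call a balanced component *free* if it does not contain $0$. The labels of a free component, extended by zero, form a hyperbolic vector in $V$.

Suppose that the component of $0$ is balanced, and extend its labels $\chi$ by zero. Then $k=e-\chi$ is a parabolic vector in $V$. Since $\dim V\le1$, there is no free component. Therefore $\|f-\phi k/2\|_\infty\le17n\rho$.

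Suppose instead that the component of $0$ is not balanced. Then $|\phi|/2=|\bar f_0|\le17n\rho$, so $|f_j|\le34n\rho$ outside the free components. Since $\|f\|_\infty=1$ and $\dim V\le1$, there is exactly one free component. Its labels satisfy $\|f-\bar f_a\chi\|_\infty\le34n\rho$, and we take $k=-\operatorname{sign}(\bar f_a)\chi$.

In both cases $\|f+\alpha k\|_\infty\le34n\rho$ for some $\alpha>0$. Normalizing gives (i), because $68n\rho<0.01$. □

**Theorem 4.4** *Suppose that Assumption A holds and that $w\in Q$ is good. Then Algorithm 1 stops after $O(n^{11}2^n)$ iterations, each of $n^{O(1)}$ operations, and its iterates lie in $\mathcal N_2(1/4)$. For every subarc $\mathcal A$ of $\mathcal C(w)$, the number of iterations that start at a point $z$ with $\pi(z)\in\mathcal A$ is*

$$O(n^7\,T(\mathcal A)).$$

*Proof* Consider at first only the first $1/\epsilon$ iterations. Fix a straight arc $z(\tau)$, $\tau\in I$, and say that a point has *position* $\tau$ if $\pi$ maps it to $z(\tau)$. By Lemma 4.2 and (2.4), the positions of consecutive iterates on the arc increase by at least $r/6$. If $I$ has length at most $1$, it therefore contains $O(n)$ positions. Otherwise the windows together contain $O(n^4\ell)$ positions.

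The rest of $I$ consists of $O(n^2)$ intervals. Let $I'$ be one of them. We claim that consecutive iterates $z,z^+$ cannot have positions $\tau<\tau^+$ in $I'$ with $\tau^*:=\tau^++2\in I'$. Suppose that they do.

First, $z'$ has a position $\tau'\in(\tau,\tau^*)$. Otherwise a conic step was taken, and its image under $\pi$ passes through $z(\tau^*)$. Choose $j$ with $|f_j|=1$. By (2.4) and (4.2), $f_j\ln z_j(\tau^*)$ exceeds both $f_j\ln z_j'$ and $f_j\ln z_j^+$ by more than $1$. This contradicts (4.6), because a power of $t$ is monotone.

Next, (2.4) and (4.2) give $\tau'-\tau\le r$, and hence

$$\|p-(\tau'-\tau)f\|_\infty\le\rho(1+r)+\|p\|_\infty^2+2\epsilon\le0.03\|p\|_\infty .$$

Together with Lemma 4.3(i), this shows that (4.3) selects the vector $k$ of that lemma.

Now let $t$ be such that all $|c_{ij}(t)|\le2n+1$ and $y=z't^k$ is within a factor $2$ of some $z(\tau'')$ with $\tau''\in I'$. We show that

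$$|c_{ij}(t)|<\delta\quad\text{for all crossing coefficients.} \tag{4.10}$$

For $j\in\bar B$, let $\xi\in L(y)$ have $\xi_j=1$ and vanish on the rest of $\bar B$. Let $E$ be the level set of $(k_0,k)$ that contains $j$. After rescaling, Lemma 4.3(ii) puts $\xi-P_E\xi$ within $16n\delta^2\|\xi\|$ of $L(y)$. This vector vanishes on $\bar B$. Every element of $L(y)$ has norm at most $O(n^2)$ times the norm of its part on $\bar B$. Therefore $\|\xi-P_E\xi\|=O(n^5\delta^2)<\delta$. The crossing coefficients of column $j$ are entries of this vector, which proves (4.10).

Apply (4.10) with $t=1$ and $\tau''=\tau'$. It shows that the conic step is taken. The iteration does not stop, so $\bar t>0$. By (4.6) we may then apply (4.10) with $t=\bar t$ and $\tau''=\tau^+$. But by (4.5), some crossing coefficient has modulus exactly $\delta$ at $\bar t$. This contradiction proves the claim.

Thus $I'$ contains $O(n)$ positions, and the whole straight arc contains $O(n^4\ell)=O(n^7)$. Summing over a cover of $\mathcal A$ gives the stated bound. By Lemma 2.2(i), the total is $O(n^8\ell2^n)$. This is less than $1/\epsilon$, so the algorithm stops within the iterations considered.

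The operation count follows from Lemma 4.1 and Sect. 4.1.2. Finally, $\mathcal U\subset\mathcal N_2(1/4)$ because $w\in Q$. □

**Corollary 4.5** *Let $M$ be sufficient and $q$ arbitrary. With probability at least $1-4^{-n}$, Algorithm 1, applied to (2.3) with a random weight, solves (2.1) exactly or shows that it has no solution in $O(n^{11}2^n)$ iterations of $n^{O(1)}$ operations each. It never returns a wrong answer.*

*Proof* Use the parameters for order $n+1$, and draw $w$ as in Theorem 3.2. Start at

$$x=w,\qquad x_{n+1}=(1+\|Mw+q\|_\infty)/\delta .$$

Then $\Psi=w(e+(Mw+q)/x_{n+1})$, so this is a valid input. By Lemma 2.1, Theorem 4.4 applies, and an escaping arc can exist only if (2.1) has no solution. □

**Corollary 4.6** *Under the hypotheses of Theorem 4.4, let $z^0$ be the starting point, and let $\mathcal A$ be the part of $\mathcal C(w)$ from $\pi(z^0)$ onward. If a piecewise rational curve of total degree $d$ tracks $\mathcal A$, then Algorithm 1 stops after $O(n^{10}d)$ iterations.*

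*Proof* By Lemma 4.2, all iterates project into $\mathcal A$. Combine Theorem 4.4 with Lemma 2.2(iii). □

**Corollary 4.7** *Let (2.1) be a strictly feasible $P_*(\kappa)$-LCP, and let the algorithm be started on $\mathcal C(w)$.*

(i) *If $w\in Q$ is good, the algorithm returns a solution. It reduces $\mu$ by any factor $\Gamma\ge2$ within $O(n^{3/2}\sqrt{1+\kappa}\log\Gamma)$ iterations.*

(ii) *Let $M$ be a $P$-matrix and let $w$ be uniform in $Q$. With probability at least $1-2^{-n}$, the mean number of iterations over the $2^n$ problems $(\Sigma M\Sigma,\Sigma q)$, each started on its own path $\mathcal C(w)$, is $O(n^{11})$.*

*Proof* There is no escaping arc, because $z\mapsto xs$ is a homeomorphism onto the positive orthant. If the entries of $xs$ are within a factor $2$ of each other, then (2.2) and $4u_iv_i\le(u_i+v_i)^2$ give

$$\|(u,v)\|^2\le2(1+2\kappa)\|u+v\|^2\qquad\text{for }(u,v)\in W_z. \tag{4.11}$$

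So the path has speed at most $\sqrt{2(1+2\kappa)n}$ with respect to $\ln\mu$, and (i) follows from Lemma 4.2.

For (ii), Theorem 3.2 and a union bound show that $w$ is good for all $2^n$ problems with the stated probability. Apply Theorem 4.4 and Lemma 2.2(ii). □

## 5 Lower bounds

The following example combines one large coefficient with an iterated tent map, a familiar way to produce oscillation (see, e.g., [19]). Let $0<\omega<1$ and $K\ge18\sqrt{n/\omega}$, and consider

$$s_1=x_1,\qquad s_2=x_2+K(x_1-2),\qquad s_{i+1}=x_{i+1}+3(x_i+s_i)-2K\quad(2\le i<n). \tag{5.1}$$

Its matrix is unit lower triangular, and hence a $P$-matrix. For $n=2$, its handicap satisfies $1+4\kappa=K^2/4$.

**Theorem 5.1** *Consider a continuous curve in the neighborhood $\mathcal N_\infty^-(1-\omega)$ of (5.1) that runs from $\mu\ge9/\omega$ to $\mu\le1/n$.*

(i) *If $n=2$ and the curve consists of polynomial arcs of degree at most $d$, then the number of arcs is at least*

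$$\frac{\ln\big(2\omega(1+4\kappa)/9\big)}{6d+\ln(36/\omega^2)} .$$

(ii) *If the curve consists of rational arcs, its total degree is at least $2^{n-3}$.*

*Proof* Since $\omega\mu\le x_1^2\le n\mu$, a portion of the curve runs from $x_1=3$ to $x_1=1$ with $1\le x_1\le3$ throughout. On this portion,

$$\omega/n\le x_is_i\le9n/\omega\qquad\text{for all }i.$$

(i) Along the portion, $x_2$ increases from at most $18/(\omega K)$ to at least $K$. For every complex number $a$,

$$\ln\max_{[0,1]}|\theta-a|\le3+\int_0^1\ln|\theta-a|\,d\theta .$$

Indeed, if $a$ is at distance at least $1$ from $[0,1]$, then $|\theta-a|$ varies by a factor of at most $2$. Otherwise the maximum is at most $2$ and the integral is at least $-1-\ln2$.

Parametrize the part of one arc inside the portion by $[0,1]$, and sum this inequality over the roots of $x_2$ and $s_2$. We obtain $\max x_2\cdot\max s_2\le\exp(6d)\max(x_2s_2)$. Hence

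$$\frac{\max x_2}{\min x_2}\le\frac{\max x_2\cdot\max s_2}{\min(x_2s_2)}\le\frac{36\exp(6d)}{\omega^2}.$$

The total factor of increase is at least $\omega K^2/18=2\omega(1+4\kappa)/9$, which proves (i).

(ii) Put $y_i=s_i-x_i$. On the portion,

$$|y_i|\le x_i+s_i\le|y_i|+2\sqrt{x_is_i}\le|y_i|+K/3 .$$

For $i\ge2$, it follows that $|y_i|\ge K$ implies $y_{i+1}\ge K$, and that $y_i=0$ implies $y_{i+1}\le-K$. Each passage of $y_i$ across $[-K,K]$ therefore forces two passages of $y_{i+1}$. Since $y_2$ makes one passage, the zero set of $y_n$ has at least $2^{n-2}$ components. A rational arc of degree $d$ meets at most $2d$ of them. □

**Remark 5.2** Corollary 4.6 compares the algorithm with curves whose coordinates are close to those of the path. For a strictly feasible $P_*(\kappa)$-LCP, integrating (4.11) shows that this closeness holds whenever $\ln(xs)$ is within Euclidean distance $\rho/(3\sqrt{1+2\kappa})$ of its value at the corresponding point of the path.

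Extending the comparison to all curves in $\mathcal N_2(1/4)$ would solve every $P$-matrix LCP with rational data in polynomially many iterations. To see this, let $z^*$ solve such a problem, and consider the $P$-matrix LCP

$$s=Mx+q+K(a-a'),\qquad b=a,\qquad b'=a',$$

with complementary pairs $(x,s)$, $(a,b)$, $(a',b')$ and with $K=100n(1+\|M\|_\infty)$.

For $t\ge x_i^*+s_i^*$, put $x_i=s_i=t$. For smaller $t$, keep the positive one of $x_i^*,s_i^*$ fixed and determine the other coordinate by $x_is_i=t^2$. Put $a'=te$ and $a=te+(s-Mx-q)/K$. Since $\|(x,s)-z^*\|_\infty\le t$, this curve lies in $\mathcal N_2(1/4)$ for $t>0$. It reaches the solution by at most $n+1$ arcs of degree two, and its starting point is computable from any upper bound on $\|z^*\|_\infty$.

## 6 Conclusions

We have given a randomized interior-point method for all sufficient LCPs whose iteration bounds, in exact real arithmetic with square roots, contain neither the handicap nor the size of the data. With high probability it terminates exactly, also on degenerate problems, and it is within a factor polynomial in $n$ of every piecewise rational curve that tracks its weighted central path. The dependence on $\kappa$ cannot be removed by raising the order of polynomial steps to any fixed value, but it disappears when hyperbolic arcs are allowed. The polynomial factors are large, and the method is not intended for computation in its present form.

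Two questions remain open.

1. Can the random weight be replaced by a deterministic choice, or by the weight of an arbitrary given point of a wide neighborhood?
2. For which classes of sufficient matrices with exponentially large optimized handicap is $T(\mathcal C(w))$ polynomial in $n$ for the embedding (2.3)? On such a class, Algorithm 1 needs only polynomially many arithmetic operations, with high probability.
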